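# Attaining the Godambe–Joshi bound under unknown log-linear heteroscedasticity: four waves and a bounded number of extra units

Claude

*Autonomous unpublished manuscript*

## Abstract

The Godambe–Joshi bound is the smallest anticipated variance available to a design-unbiased strategy when the population model is known. We study how many extra sample units replace that knowledge. We assume that each of $H$ strata has a linear mean and a log-linear variance of fixed dimension, and that the standardized errors are independent with bounded densities and moments. We construct an exactly design-unbiased four-wave strategy that observes at most $n+CH^{1+\delta}$ units, for any fixed $\delta>0$, and whose anticipated variance is at most the bound for $n$ units. The constant $C$, which we do not optimize, is the same for all frames, sample sizes, and parameter values. When interview costs replace the fixed sample size, the excess risk is at most the cost of a bounded number of interviews per stratum. Four waves are necessary. In the normal ratio model with an unknown coefficient of heteroscedasticity, there are frames on which one, two, and three waves require at least order $n$, $\sqrt n$, and $(\log n)^{1/3}$ extra units.

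## 1 Introduction

The classical prescription for a heteroscedastic population is to sample units with probability proportional to their model standard deviations. Paired with the difference estimator, this design minimizes the anticipated variance among design-unbiased strategies (Godambe and Joshi 1965). It requires the model means and variances, which a survey designer does not have.

Mendelson and Elliott (2026) address this difficulty for a stratified ratio model whose variances are proportional to a power $b$ of a size measure. They use a pilot to obtain the Bayes allocation for stratified random sampling, taking $b$ as known. In their simulations, a wrong value of $b$ increases the root mean square error by as much as 281%. They leave open the treatment of unknown $b$, several covariates, and non-normal errors.

We treat these three problems together and measure performance against a designer who knows every parameter. For a linear mean and a log-linear variance, with independent errors having bounded densities and moments, we show that this knowledge is worth only a bounded number of interviews when the number of parameters is fixed. No condition is placed on the frame, which may be arbitrarily skewed and may contain any number of certainty units. The estimator remains exactly design-unbiased when the model is false. The strategy takes four waves of fieldwork, and we prove that three cannot give such a guarantee. In particular, a pilot followed by one main study cannot.

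Section 2 reviews earlier work. Section 3 states the results and constructs the strategy. Section 4 discusses limitations. Proofs are in Appendices A–C.

## 2 Background

### 2.1 Optimal design with a known variance function

When the variance function is known, regression estimators attain the Godambe–Joshi bound asymptotically along regular sequences of frames (Isaki and Fuller 1982). The bound is attained exactly if a design with the optimal inclusion probabilities can be balanced on the covariates (Nedyalkova and Tillé 2008). Purposive samples can fall below it by giving up design-unbiasedness (Royall 1970).

### 2.2 Sampling with uncertain design parameters

Bueno and Hedlin (2021) choose among designs by placing a prior on the model parameters. The closest survey result to ours is that of Čiginas, Burakauskaitė, and Kim (2026), who prove asymptotic optimality of inclusion probabilities estimated from a pilot under a power variance model. They assume a growing pilot, bounded covariates, and inclusion probabilities bounded away from zero and one. Morikawa, Pervin, and Kim (2026) prove first-order optimality of a posterior sampling rule for a fixed number of strata.

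For adaptive experiments, Neopane, Ramdas, and Singh (2024) obtain logarithmic regret against Neyman allocation, and Li, Simchi-Levi, and Zhao (2024) combine cross-fitting with infrequent adaptation. Chen et al. (2025) find square-root regret in a harder setting with nonrandom outcome sequences.

For a single normal mean, Simons (1968) and Starr and Woodroofe (1969) show that an unknown variance has bounded cost under fully sequential sampling. Hall (1981) uses three stages, the first of which grows. We know of no earlier bound on the number of extra units that is uniform over frames and parameters.

### 2.3 Methods taken from earlier work

Our construction uses permanent random numbers (Brewer, Early, and Joyce 1972), barycentric spanners (Awerbuch and Kleinberg 2008), and a regularized form of Lewis weights (see Cohen and Peng 2015). Cycling through three folds to obtain unbiased, uncorrelated terms follows Avramidis and Wilson (1993). Sanguiao Sande and Zhang (2021) use sample splitting for design-unbiased survey estimation.

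The last wave uses pivotal sampling (Deville and Tillé 1998; Srinivasan 2001). For probabilities with an integer sum, it gives a fixed-size sample with those inclusion probabilities and nonpositively correlated inclusion indicators.

## 3 Analytical results

### 3.1 Notation

The frame $U$ has $N$ units in nonempty strata $U_1,\dots,U_H$, and the target is $Y=\sum_U y_i$. A *strategy* observes units in waves. Each wave is chosen using earlier responses and a random seed independent of $y$. The strategy ends with a sample $S$ and an estimate $\hat Y$.

It is *design-unbiased* if $E(\hat Y\mid y)=Y$ for every $y\in\mathbb R^N$. Its *anticipated variance* is $\mathrm{AV}=E(\hat Y-Y)^2$, taken over the design and the model.

For model standard deviations $\sigma_i$, the Godambe–Joshi bound is

$$B(n)=\min\Big\{\sum_U\sigma_i^2(1/\pi_i-1):\ 0<\pi_i\le1,\ \sum_U\pi_i\le n\Big\}.\tag{1}$$

For a positive vector $s$ with more than $n$ coordinates, let $\Pi_n(s)_i=\min(1,s_i/\lambda)$, where the *threshold* $\lambda$ makes the coordinates sum to $n$. For $c>0$, define

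$$\psi_c(\sigma)=\min_{0<t\le1}\{\sigma^2(1/t-1)+ct\}=c-(\sqrt c-\sigma)_+^2.\tag{2}$$

The minimizer is $\min(1,\sigma/\sqrt c)$. Hence $\Pi_n(\sigma)$ solves (1) when $n<N$, and its threshold $\lambda_n$ satisfies

$$B(n)+\lambda_n^2n=\sum_U\psi_{\lambda_n^2}(\sigma_i)\le B(n')+\lambda_n^2n'\qquad(n'>0).\tag{3}$$

Products of and inequalities between vectors are coordinatewise.

### 3.2 Heteroscedastic error model

Each unit has known covariates $x_i\in\mathbb R^p$ and $z_i\in\mathbb R^d$, and the first coordinate of $z_i$ is one. For $i\in U_h$,

$$y_i=\mu_i+\sigma_i\varepsilon_i,\qquad \mu_i=x_i^\top\beta_h,\qquad \sigma_i=\exp(z_i^\top\gamma_h).\tag{4}$$

The parameters $\beta_h,\gamma_h$ are unknown and unrestricted. The errors are independent with mean zero and variance one. Their laws may be unknown and unequal, but for a fixed sequence $K=(K_0,K_1,\dots)$,

$$\varepsilon_i\text{ has a density bounded by }K_0,\qquad E|\varepsilon_i|^k\le K_k\quad(k\ge1).\tag{5}$$

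Normal errors qualify, as do standardized lognormal errors of fixed shape.

The *ratio model* of Mendelson and Elliott has $\mu_i=\alpha_hX_i$ and $\sigma_i^2=v_hX_i^b$, with $X_i>0$. It is contained in (4), with $x_i=X_i$ and $z_i=(1,\log X_i)^\top$.

### 3.3 State the guarantees

We first record that the argument of Godambe and Joshi extends to adaptive sampling.

**Proposition 1.** *Under (4), every design-unbiased strategy, with any number of waves, satisfies $\mathrm{AV}+E\sum_Sc_i\ge\sum_U\psi_{c_i}(\sigma_i)$ for all positive $c_i$. In particular, $E|S|\le n$ implies $\mathrm{AV}\ge B(n)$.*

A designer who knows the parameters attains these bounds with Poisson sampling and the difference estimator.

**Theorem 1 (fixed sample size).** *Fix $p,d,K$, and $\delta>0$. There is a constant $C=C(p,d,K,\delta)$ such that, for every $H$, every frame, and every integer $n\ge1$, there is a design-unbiased four-wave strategy with*

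$$|S|\le n+CH^{1+\delta}\quad\text{always},\qquad \mathrm{AV}\le B(n),$$

*simultaneously for all parameter values in (4) and all error laws satisfying (5).*

**Corollary 1.** *Under (4) and (5), the strategy of Theorem 1 has the following properties.*

*(i) For every prior, its Bayes risk is at most that of any design-unbiased strategy observing at most $n$ units.*

*(ii) In the ratio model with $1\le b\le2$, its AV is at most that of stratified random sampling of $n$ units with the Bayes predictor of Mendelson and Elliott. This holds at every parameter value, although that predictor uses the true $b$. The competing allocation may be fixed or computed from an independent pilot of any size.*

Now let an interview in stratum $h$ cost $c_h>0$, in units of squared error. Define the *excess risk* as AV plus expected cost, minus $\sum_h\sum_{U_h}\psi_{c_h}(\sigma_i)$.

**Theorem 2 (interview costs).** *For every frame and all costs, there is a design-unbiased four-wave strategy whose excess risk under (4) and (5) is at most $C(p,d,K)\sum_hc_h$. It has a nonnegative, exactly design-unbiased variance estimator. In the ratio model, on every frame, every strategy has worst-case excess risk at least $\sum_hc_h$.*

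**Theorem 3 (fewer waves fail).** *Consider the ratio model with one stratum, $v=1$, and normal errors. There is $c>0$ such that, for every sufficiently large $n$, some frame has the following property. Suppose a design-unbiased strategy observes at most $n+k$ units and has $\mathrm{AV}\le B(n)$ for all $\alpha\in\mathbb R$ and $b\in[1,2]$. Then $k\ge cn$ if it has one wave, $k\ge c\sqrt n$ if it has two, and $k\ge c(\log n)^{1/3}$ if it has three.*

We now construct the strategy of Theorem 1. The idea is to learn the model from units that the optimal design would have selected anyway. The construction has two integer inputs, a pilot parameter $\nu$ and a main sample size $m$, which are fixed in Appendix B.7.

### 3.4 Draw the pilot

A *spanner* of a finite family of vectors is a basis of its span, chosen from the family, in which every member has all coefficients in $[-1,1]$. By Cramer's rule, any basis of maximal volume is a spanner.

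The following steps are carried out in each stratum. A stratum that they exhaust is simply enumerated.

Put $J=2(p+\nu)$. For $j=1,\dots,J$, let $P_j$ index a spanner of the $z_i$ not yet chosen. **Wave 1** observes $P=\bigcup_jP_j$. For $T\subset P$ with $|T|=p+\nu$, define

$$Q_T(\gamma)=\min_\beta\sum_{i\in T}(y_i-x_i^\top\beta)^2e^{-2z_i^\top\gamma},\qquad W(\gamma)=\max_T|\log Q_T(\gamma)|.$$

Choose $\gamma^0$ with $W(\gamma^0)\le\inf W+1$, or $\gamma^0=0$ if some $Q_T$ vanishes. Set $\sigma_i^0=\exp(z_i^\top\gamma^0)$.

Let $P'$ index a spanner of $\{x_i/\sigma_i^0:i\notin P\}$. These units are observed in wave 2. We call $P\cup P'$ the *pilot*.

For each remaining unit, let $f_i\in[-1,1]^p$ be the coefficients of $x_i/\sigma_i^0$ in the spanner $P'$. Let $g_i\in[-1,1]^d$ be the coefficients of $z_i$ in $P_J$. Both are padded with zeros if necessary. Put

$$\mu_i^0=\sigma_i^0\sum_{l\in P'}f_{il}\,y_l/\sigma_l^0,\qquad \tilde y_i=(y_i-\mu_i^0)/\sigma_i^0.$$

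Write $U'$ for the nonpilot units of all strata. If $|U'|\le m$, observe them all. From now on, suppose $|U'|>m$.

### 3.5 Fit the model to a Poisson sample

Put $D=p+d$. For $r\in[0,1]^{U'}$, define within each stratum

$$M_f=DI+\sum r_if_if_i^\top,\qquad M_g=DI+\sum r_ig_ig_i^\top,\qquad \ell_i(r)=f_i^\top M_f^{-1}f_i+g_i^\top M_g^{-1}g_i.$$

These leverages satisfy

$$0<\ell_i(r)\le1,\qquad \sum_{U'}r_i\ell_i(r)\le DH,\qquad \ell_i(tr)\le\ell_i(r)/t\quad(0<t\le1).\tag{6}$$

Given a Poisson sample with probabilities $r_i$ and indicators $I_i$, define $\hat\xi$ and $\hat\eta$ in each stratum by

$$M_f\hat\xi=\sum I_if_i\tilde y_i,\qquad D\hat\eta+\sum r_ig_i\{e^{2g_i^\top\hat\eta}+(f_i^\top\hat\xi)^2\}=\sum I_ig_i\tilde y_i^2.\tag{7}$$

The second equation has a unique solution, because its left side is the gradient of a strongly convex function. The *fitted values*, for all $i\in U'$, are

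$$\hat\mu_i=\mu_i^0+\sigma_i^0f_i^\top\hat\xi,\qquad \hat\sigma_i=\sigma_i^0\operatorname{median}\{\ell_i(r),\,e^{g_i^\top\hat\eta},\,1/\ell_i(r)\}.$$

### 3.6 Probe three folds

From here on, $\Pi_m$ acts on vectors indexed by $U'$. Let $q=\Pi_m(\sigma^0)$. Call a unit *small* if $q_i<1$, and let $m_0$ be the sum of $q_i$ over small units. It is a positive integer.

Independently give each unit of $U'$ a uniform fold label in $\mathbb Z_3$ and a uniform number $u_i\in(0,1)$. To *probe* fold $j$ at level $r\le q/8$, observe its units with $u_i\le r_i$ and fit the model with probabilities $r/3$. There is one exception. If more than $m_0/12$ small units qualify, omit all small units from the probe and set their probabilities to zero in the fit.

By Brouwer's theorem, there is $a\in[0,1]^{U'}$ with $a_i=\ell_i(qa)$ for all $i$. It depends only on wave 1.

**Wave 2** observes the sets $P'$ and probes each fold at level $qa/8$. Let $\pi^{(j)}$ be $\Pi_m$ applied to the standard deviations fitted from fold $j$.

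**Wave 3** probes fold $j$ at level $t_jq$, where $t_j$ is the largest member of $\{2^{-3},2^{-4},\dots\}$ with $t_jq\le\pi^{(j)}/8$.

For a unit $i$ in fold $j$, let $\hat\mu_i$ and $\hat\sigma_i$ now denote its wave-3 fitted values **from fold $j+1$**. Let $\hat\pi_i$ be its probability when $\Pi_m$ is applied to that same fit.

### 3.7 Obtain the final sample and the estimator

Call unit $i$ *early* if $u_i\le\hat\pi_i/2$, and set

$$w_i=\begin{cases}1/\hat\pi_i&\text{if }i\text{ is early},\\ 1/(2-\hat\pi_i)&\text{otherwise.}\end{cases}$$

The average of $w_i$ over $u_i$ is one.

Let $R\subset U'$ be the units not yet observed, and let $m'=m-|U'\setminus R|$. The six probes contain at most $m_0/2$ small units, so

$$m_0/2+|\{i\in R:q_i=1\}|\le m'<|R|.\tag{8}$$

Define $\kappa=\Pi_{m'}((w_i\hat\sigma_i)_{i\in R})$ on $R$, and $\kappa_i=1$ on $U'\setminus R$. **Wave 4** draws a pivotal sample from $R$ with probabilities $\kappa$. Exactly $m$ nonpilot units have then been observed. The estimator is

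$$\hat Y=\sum_{U\setminus U'}y_i+\sum_{U'}\hat\mu_i+\sum_{S\cap U'}\frac{w_i}{\kappa_i}(y_i-\hat\mu_i).\tag{9}$$

## 4 Discussion

### 4.1 Summary of results

Under (4) and (5), with a fixed number of strata, a bounded number of extra interviews replaces knowledge of all slopes, variance constants, and coefficients of heteroscedasticity. One strategy therefore serves every prior among designers who require design-unbiasedness. Four is the smallest number of waves for which this holds uniformly over frames.

### 4.2 Limitations and future directions

The constants in our proof are large, and we report no simulations. The results do not show that this construction is preferable at ordinary sample sizes. Efficiency requires the model, and the whole analysis assumes full response.

The benchmark concerns design-unbiased strategies. Model-based predictors can fall below it, and Corollary 1(ii) makes no claim for $b<1$.

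Appendix C.1 shows that the number of extra units in Theorem 1 must grow at least linearly in $H$. Whether $H^{1+\delta}$ can be replaced by $H$ remains open. So do the best dependence on $p$ and $d$, the sharpness of the rates in Theorem 3, and variance estimation for the fixed-size strategy.

## Appendix A: Analysis of the benchmark

Selection depends only on the seed and observed responses. Given these, the unobserved errors therefore keep their original independent laws. We use this fact throughout.

### A.1 Proof of Proposition 1

Assume AV is finite. Put $\mu=\sum_U\mu_i$, $k_i=\max(\sqrt{c_i},\sigma_i)$, and $T=\sum_Sk_i\varepsilon_i$. Revealing sampled units one at a time makes $T$ a martingale sum, so

$$ET^2=\sum_Uk_i^2P(i\in S)\le E\sum_Sc_i+\sum_U(\sigma_i^2-c_i)_+.$$

Also, $T$ is the conditional mean of $\sum_Uk_i\varepsilon_i$ given the seed and data. Design-unbiasedness thus gives

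$$E\{(\hat Y-\mu)T\}=\sum_Uk_i\sigma_i,\qquad E(\hat Y-\mu)^2=\mathrm{AV}+\sum_U\sigma_i^2.$$

Expanding the square and using (2),

$$0\le E(\hat Y-\mu-T)^2\le\mathrm{AV}+E\sum_Sc_i-\sum_U\psi_{c_i}(\sigma_i).\tag{10}$$

For the second claim with $n<N$, take $c_i=\lambda_n^2$ and use (3). If $n\ge N$, then $B(n)=0$. ∎

### A.2 Proof of Corollary 1

Part (i) follows by integrating Proposition 1 and Theorem 1 over the prior.

For (ii), take $n<N$ and condition on the allocation $(n_h)$. Given the sample $s_h$, the predictor's model mean square error in stratum $h$ is

$$v_h\Big\{\sum_{U_h\setminus s_h}X_i^b+\Big(\sum_{U_h\setminus s_h}X_i\Big)^2\Big/\sum_{s_h}X_i^{2-b}\Big\}.$$

Let $N_h=|U_h|$, and let bars denote stratum means. Since $(s,t)\mapsto s^2/t$ is convex, the design expectation is at least

$$v_h\Big\{(N_h-n_h)\overline{X^b}+\frac{(N_h-n_h)^2\bar X^2}{n_h\overline{X^{2-b}}}\Big\}\ge N_h\bar\sigma_h^2\Big(\frac{N_h}{n_h}-1\Big).$$

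The last step uses $\overline{X^{2-b}}\le\bar X^{2-b}$ and $(\overline{X^{b/2}})^2\le\bar X^b\le\overline{X^b}$, valid for $1\le b\le2$.

By (2) and concavity of $\psi_c$, the right side is at least $\sum_{U_h}\psi_{\lambda_n^2}(\sigma_i)-\lambda_n^2n_h$. These quantities sum to $B(n)$ by (3). ∎

## Appendix B: Analysis of the four-wave strategy

### B.1 Accuracy of the pilot

**Lemma 1.** *In each stratum there are $\xi,\eta$, and $\rho_h\ge1$, determined by the pilot and the true parameters, such that every nonpilot unit satisfies*

$$\tilde y_i=f_i^\top\xi+e^{g_i^\top\eta}\varepsilon_i,\qquad |\xi|_1\le\rho_h,\qquad e^{|\eta|_1}\le\rho_h.$$

*If $t>0$ and $\nu>2td^2$, then $E\rho_h^t\le C(p,d,K,\nu,t)$.*

*Proof.* At the true parameter, $Q_T(\gamma_h)$ is the squared length of a projection of $\varepsilon_T$ of rank at least $\nu$. Thus

$$|O\varepsilon_T|^2\le Q_T(\gamma_h)\le|\varepsilon_T|^2$$

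for a matrix $O$ with $\nu$ orthonormal rows. By Cauchy–Binet, some maximal minor of $O$ has absolute value at least $\binom{p+\nu}{\nu}^{-1/2}$. Conditioning on the other $p$ errors shows that $O\varepsilon_T$ has a uniformly bounded density. Writing $W=W(\gamma_h)$ and summing over $T$, we get $Ee^{sW}\le C$ for $0<s<\nu/2$.

Put $o_i=z_i^\top(\gamma_h-\gamma^0)$. For every $T$,

$$|\log Q_T(\gamma^0)-\log Q_T(\gamma_h)|\le2W+1.$$

This would fail if $o_i>W+1/2$ throughout $T$, or if $o_i<-W-1/2$ throughout $T$. Fewer than $J$ units of $P$ therefore have $|o_i|>W+1/2$, and some $P_j$ contains none of them. Expanding the vectors of $P_J$ in this spanner shows that $\eta=(o_l)_{l\in P_J}$ satisfies $|\eta|_1\le d^2(W+1/2)$.

For $i\notin P$, expansion in $P_J$ gives $\sigma_i/\sigma_i^0=e^{g_i^\top\eta}$. The stated representation then holds with $\xi_l=-\varepsilon_l\sigma_l/\sigma_l^0$ for $l\in P'$. Take

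$$\rho_h=e^{|\eta|_1}\Big(1+\sum_{P'}|\varepsilon_l|\Big).$$

The moment bound follows by conditioning on wave 1. ∎

### B.2 Accuracy of a fit

Through B.6 we condition on the pilot. Put $\rho=\max_h\rho_h$, with $\rho_h=1$ in enumerated strata.

Call a nonnegative variable $A$ *tame* if there is an absolute constant $a_0$ such that, for all $k\ge1$ and $s>0$,

$$(EA^k)^{1/k}\le C(p,d,K,k,s)\,\rho^{a_0}H^s.$$

Fixed sums, products, and positive powers of tame variables are tame. So is the maximum of $H$ uniformly tame variables, as one sees by taking a high moment.

Write $F\lesssim G$ if $F\le AG$ for a tame $A$, and $F\asymp G$ if this holds in both directions. When an inequality is indexed by units, **one $A$ serves for all units**.

We use Rosenthal's (1970) inequality: for independent centered $Z_i$ and $k\ge2$,

$$E\Big|\sum Z_i\Big|^k\le C_k\Big\{\Big(\sum EZ_i^2\Big)^{k/2}+\sum E|Z_i|^k\Big\}.\tag{11}$$

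Measure the error of a fit by

$$e_i=\max(\hat\sigma_i/\sigma_i,\ \sigma_i/\hat\sigma_i)-1+|\hat\mu_i-\mu_i|/\sigma_i.$$

**Lemma 2.** *For nonrandom $r$, the fit of Section 3.5 satisfies $e_i^2\lesssim\ell_i(r)$, uniformly in $r$. The same holds for a probe at level $r\le q/8$.*

*Proof.* It suffices to treat one stratum and then take a maximum. Write $\|v\|_M^2=v^\top Mv$.

The vectors $v_i=M_f^{-1/2}f_i$ satisfy $|v_i|\le1$ and $\sum r_i|v_i|^2\le p$, and likewise for $g_i$. Also, $E|\tilde y_i|^k\le C_k\rho^k$. Since

$$M_f(\hat\xi-\xi)=\sum f_i\{I_i\tilde y_i-E(I_i\tilde y_i)\}-D\xi,$$

inequality (11) shows that $A_1=\|\hat\xi-\xi\|_{M_f}$ is tame.

Put $\Psi(v)=Dv+\sum r_ig_ie^{2g_i^\top v}$. By (7),

$$\Psi(\hat\eta)-\Psi(\eta)=\sum g_i\{I_i\tilde y_i^2-E(I_i\tilde y_i^2)\}-D\eta-\sum r_ig_i\{(f_i^\top\hat\xi)^2-(f_i^\top\xi)^2\}.$$

Let $Z$ be the $M_g^{-1}$-norm of this vector. By Cauchy–Schwarz, the last sum has norm at most $A_1(2\rho+A_1)$. Together with (11), this makes $Z$ tame.

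Set $v=\hat\eta-\eta$, $A_2=\|v\|_{M_g}$, and $t=\sqrt D\,|v|\ge\max_i|g_i^\top v|$. The inequality $s(e^{2s}-1)\ge s^2/(1+|s|)$ gives

$$ZA_2\ge v^\top\{\Psi(\hat\eta)-\Psi(\eta)\}\ge t^2+\frac{A_2^2-t^2}{\rho^2(1+t)}.$$

Hence $t^2\le ZA_2$ and $A_2\le\rho^2Z(1+t)$. These imply $A_2\le2\rho^2Z+\rho^4Z^3$, so $A_2$ is tame.

Write $\ell_i=\ell_i(r)$. We have $|\hat\mu_i-\mu_i|/\sigma_i\le\rho A_1\sqrt{\ell_i}$. If $\ell_i(\rho+A_2^2)\le1$, then $\sigma_i/\sigma_i^0\in[\ell_i,1/\ell_i]$, so

$$|\log(\hat\sigma_i/\sigma_i)|\le A_2\sqrt{\ell_i}\le1.$$

Otherwise, $\hat\sigma_i/\sigma_i$ and its reciprocal are at most $\rho/\ell_i\le\rho(\rho+A_2^2)^{3/2}\sqrt{\ell_i}$. This proves the first claim.

For a probe, apply that claim to both possible fits, with and without the small units. Dividing $r$ by three multiplies leverages by at most three. Removing the small units multiplies them by at most $1+m_0$, since those units contribute at most $m_0DI$ to each matrix. The number of qualifying small units has mean at most $m_0/24$, so the exception has probability at most $e^{-m_0/72}$ by Chernoff's bound. Thus $1+m_0\mathbf 1\{\text{exception}\}$ is tame. ∎

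### B.3 Stability of the optimal probabilities

**Lemma 3.** *Suppose $\max(\hat s_i/s_i,s_i/\hat s_i)\le1+e_i\le\Lambda$ for all $i$. Let $\pi=\Pi_m(s)$ and $\hat\pi=\Pi_m(\hat s)$ have thresholds $\lambda$ and $\hat\lambda$. Then $\hat\lambda/\lambda\in[\Lambda^{-1},\Lambda]$ and $\hat\pi_i/\pi_i\in[\Lambda^{-2},\Lambda^2]$. Moreover,*

$$\text{(a)}\quad\sum\pi_i|\hat\pi_i/\pi_i-1|^k\le2(2\Lambda^2)^k\sum\pi_ie_i^k\qquad(k\ge1),$$

$$\text{(b)}\quad\sum s_i^2(1/\hat\pi_i-1/\pi_i)\le6\Lambda^9\lambda^2\sum\pi_ie_i^2.$$

*Proof.* The ratio bounds follow from monotonicity and homogeneity of the threshold. Put $\omega=\log(\hat\lambda/\lambda)$ and $t_i=|\hat\pi_i/\pi_i-1|$. Then $t_i\le\Lambda^2|\log(\hat s_i/s_i)-\omega|$.

On $G=\{i:e_i\ge|\omega|\}$, we have $t_i\le2\Lambda^2e_i$. Off $G$, we have $t_i\le2\Lambda^2|\omega|$, and the differences $\hat\pi_i-\pi_i$ share one sign. Since all the differences sum to zero, $\sum_{G^c}\pi_it_i\le\sum_G\pi_it_i$. Therefore

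$$\sum_{G^c}\pi_it_i^k\le(2\Lambda^2|\omega|)^{k-1}\sum_G\pi_it_i\le(2\Lambda^2)^k\sum_G\pi_ie_i^k,$$

which proves (a).

Since $\hat\pi$ is optimal for $\hat s$, the left side of (b) is at most $\sum(s_i^2-\hat s_i^2)(1/\hat\pi_i-1/\pi_i)$. A nonzero term has $\min(\pi_i,\hat\pi_i)<1$, and hence $s_i\le\Lambda^2\lambda\pi_i$. It is thus at most $2\Lambda^7\lambda^2\pi_ie_it_i$. Apply Cauchy–Schwarz and (a) with $k=2$. ∎

### B.4 Accuracy and cost of the probes

Let $\pi=\Pi_m(\sigma)$ on $U'$, with threshold $\lambda$. Put $\tau_i=\ell_i(q)$. Lemmas 1–3 and (6) give $q_i\asymp\pi_i\asymp\pi_i^{(j)}$ and

$$\sum\pi_i\tau_i\lesssim H,\qquad \sum\pi_i(\pi_i^{(j)}/\pi_i-1)^4\lesssim\sum q_ia_i^2\le DH.\tag{12}$$

In particular, $1/t_j$ is tame. If variables $A_t$, indexed by $t\in\{2^{-3},2^{-4},\dots\}$, are uniformly tame, then so is

$$A_{t_j}\le t_j^{-1}\sum_ttA_t.\tag{13}$$

No independence is needed here. Lemma 2 therefore applies at the random level of wave 3. Put $\Gamma_i=(\pi_i/\hat\pi_i-1)^2$. By (6) and Lemma 3, the final fitted values satisfy

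$$e_i^2\lesssim\tau_i,\qquad\hat\pi_i\asymp\pi_i,\qquad\sum\pi_i\Gamma_i\lesssim H,\tag{14}$$

and each fitted threshold is $\asymp\lambda$.

We also need a counting bound. Suppose that $c_i,r_i\in[0,1]$ depend only on the labels and on the random numbers and responses in the fold after that of $i$. Applying (11) conditionally in each fold gives

$$\Big|\sum c_i(\mathbf 1\{u_i\le r_i\}-r_i)\Big|\lesssim\Big(1+\sum c_i^2r_i\Big)^{1/2},\qquad\sum c_i\mathbf 1\{u_i\le r_i\}\lesssim1+\sum c_ir_i.\tag{15}$$

Let $\chi_i$ indicate that $i$ is early. Take $r_i=\hat\pi_i/2$, first with $c_i=\tau_i$ and then with $c_i=\min(1,\Gamma_i)$. Since $\Gamma_i\lesssim1$,

$$\sum(\chi_i+\pi_i)(\tau_i+\Gamma_i)\lesssim H.\tag{16}$$

Call a unit *wasted* if it is observed in a probe but is not early.

**Lemma 4.** *The number of wasted units is $\lesssim H$.*

*Proof.* A wasted unit has $\hat\pi_i/2<u_i\le r_i\le q_i$ for some probe level $r$. It therefore lies in one of the sets

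$$\{\hat\pi_i<\pi_i/2\},\qquad\{q_ia_i>2\pi_i\},\qquad\{t_jq_i>\pi_i/4\}\quad(j\in\mathbb Z_3).$$

On each set, $\sum q_i\lesssim H$. For the first, use (14). On the second, $1\lesssim a_i$, so (12) applies. On the last three, $\pi_i^{(j)}>2\pi_i$, so (12) applies again.

Now use (15) to count the members with $u_i\le q_i$. For the last three sets, do this for each fixed value of $t$ and then apply (13). ∎

### B.5 Unbiasedness and anticipated variance

Fix any $y$. Averaging (9) over wave 4 gives a variable $\tilde Y$ with

$$\tilde Y-Y=\sum_{U'}(w_i-1)(y_i-\hat\mu_i).\tag{17}$$

Neither $\hat\pi_i$ nor $\hat\mu_i$ involves $u_i$, so the $i$th term averages to zero over $u_i$. This proves design-unbiasedness without using the model.

The terms of (17) are also uncorrelated. Any two units can be ordered so that the second is in the same fold as the first or in the next fold. The second term then does not involve the random number of the first unit.

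Under the model, $\varepsilon_i$ is independent of $(w_i,\hat\mu_i)$. Hence

$$E(\tilde Y-Y)^2\le E\sum(w_i-1)^2\sigma_i^2(1+e_i^2).$$

For a pivotal sample with indicators $I_i$, fixed size and nonpositive covariances give

$$\operatorname{Var}\Big(\sum I_ic_i\Big)=-\tfrac12\sum_{i\ne l}\operatorname{Cov}(I_i,I_l)(c_i-c_l)^2\le2\sum\kappa_i(1-\kappa_i)c_i^2.$$

Condition on the labels, the $u_i$, and the first three waves. The errors in $R$ keep their laws, so taking $c_i=w_i(\mu_i-\hat\mu_i)/\kappa_i$ yields

$$E(\hat Y-\tilde Y)^2\le E\sum w_i^2(1/\kappa_i-1)\sigma_i^2(1+2e_i^2).$$

The two errors are orthogonal, so AV is at most the sum of these bounds.

Set $s_i=\sigma_i/\lambda$ and $\tilde s_i=w_is_i$. Define

$$\phi(s)=\min_{0<t\le1}(s^2/t+t)=2s+(s-1)_+^2,\qquad L(t)=\sum\{\tilde s_i^2/t_i+t_i-\phi(\tilde s_i)\}.$$

Let $B'(m)$ be the bound (1) for $U'$, so that $B'(m)/\lambda^2=\sum\{\phi(s_i)-s_i^2\}-m$. Using $Ew_i=1$ and $\sum\kappa_i=m$, we obtain

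$$\{\mathrm{AV}-B'(m)\}/\lambda^2\le E\{T_1+T_2+L(\kappa)\},\tag{18}$$

where

$$T_1=\sum e_i^2\{(\tilde s_i-s_i)^2+2\tilde s_i^2(1/\kappa_i-1)\},\qquad T_2=\sum\{\phi(\tilde s_i)-\phi(s_i)-\phi'(s_i)(\tilde s_i-s_i)\}.$$

### B.6 Bound on the excess variance

**Lemma 5.** $T_1+T_2+L(\kappa)\lesssim H$.

*Proof.* Since $w_i\le1$ for units that are not early, $\min(1,\tilde s_i)\le\chi_i+\pi_i$. If $q_i<1$ or $\hat\pi_i<1$, then also $s_i\lesssim\pi_i$ and $\tilde s_i\lesssim\chi_i+\pi_i$.

*Step 1: the last threshold.* Let $\kappa^*$ equal $\Pi_{m'}((\tilde s_i)_{i\in R})$ on $R$, with threshold $\lambda_*$, and equal one elsewhere. By (8), the small units of $R$ receive total probability at least $m_0/2$. Thus, by (15) and $m_0\ge1$,

$$\lambda_*\le\frac2{m_0}\sum_{q_i<1}\tilde s_i\lesssim1.$$

Apply Lemma 3 on $R$ to $\tilde s$ and $w\hat\sigma/\lambda$. With (16), it gives

$$L(\kappa)-L(\kappa^*)\lesssim\lambda_*^2\sum_R\kappa_i^*\tau_i\lesssim\sum\min(1,\tilde s_i)\tau_i\lesssim H.$$

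It also gives $\tilde s_i/\kappa_i\lesssim1$ whenever $\kappa_i<1$.

*Step 2: the terms $T_1$ and $T_2$.* If $\hat\pi_i=1$, then $\tilde s_i=s_i$. The preceding bounds therefore show that the braces in $T_1$ are $\lesssim\chi_i+\pi_i$. Thus $T_1\lesssim H$ by (14) and (16).

When $s_i\le1$, the summand of $T_2$ is $(\tilde s_i-1)_+^2\le\chi_i\Gamma_i$. When $s_i>1$, it is at most

$$s_i^2(w_i-1)^2\le s_i^2(1/\hat\pi_i-1)^2\lesssim\pi_i\Gamma_i.$$

Thus $T_2\lesssim H$. It remains to bound $L(\kappa^*)$.

*Step 3: a comparison vector.* Put $k_i=1$ for early or wasted units, and $k_i=\pi_i/(2-\pi_i)$ otherwise. Then $k=1$ off $R$. The $i$th summand of $L(k)$ equals $(1-\tilde s_i)_+^2$ if $k_i=1$, and $(\tilde s_i-k_i)^2/k_i$ otherwise.

This summand is at most $\Gamma_i$ for an early unit, at most one for a wasted unit, and at most $2\pi_i(\hat\pi_i-\pi_i)^2$ for any other unit. Hence $L(k)\lesssim H$ by (16) and Lemma 4.

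*Step 4: its sample size.* Put

$$\Delta=\sum k_i-m,\qquad V=\sum\pi_i(1-\pi_i),\qquad V_k=\sum k_i(1-k_i).$$

For a unit that is not wasted, $k_i-\pi_i=c_i(\chi_i-\pi_i/2)$, where $c_i=2(1-\pi_i)/(2-\pi_i)$. Note that $\sum c_i^2\pi_i\le2V$. Split $\chi_i-\pi_i/2$ at $\hat\pi_i/2$. Then (15), Cauchy–Schwarz with (14), and Lemma 4 give

$$|\Delta|\lesssim\sqrt{1+V}+\sqrt{VH}+H.$$

A unit with $u_i>1/2$ is neither early nor wasted, and has $k_i(1-k_i)\ge\pi_i(1-\pi_i)/2$. By (15), $V_k\ge V/4-A\sqrt{1+V}$ for a tame $A$. Hence $V\lesssim1+V_k$, and

$$\Delta^2\lesssim H(H+V_k).\tag{19}$$

*Step 5: correcting the sample size.* Suppose $V_k\ge\max(H,2|\Delta|)$, and put $k_i'=k_i-(\Delta/V_k)k_i(1-k_i)$. This vector sums to $m$, equals one off $R$, and satisfies $k/2\le k'\le1$. Optimality of $\kappa^*$ and (19) give

$$L(\kappa^*)\le L(k')\le4L(k)+4\Delta^2/V_k\lesssim H.$$

Otherwise, (19) gives $\Delta^2\lesssim H(H+|\Delta|)$, so $|\Delta|\lesssim H$. The vector $\kappa^*$ minimizes $\sum_R(\tilde s_i^2/t_i+\lambda_*^2t_i)$ over $(0,1]^R$. Therefore

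$$L(\kappa^*)\le L(k)+(\lambda_*^2-1)\Delta\lesssim H.\qquad∎$$

### B.7 Proof of Theorem 1

We may assume $\delta\le1$. If $m\ge N$, the strategy is a census, so suppose $m<N$. Removing units cannot increase the bound or its threshold. Thus $B'(m)\le B(m)$ and $\lambda\le\lambda_m$, where the right sides refer to the full frame and are nonrandom.

By (18) and Lemma 5, there is an absolute constant $a_0\ge1$ such that

$$E\{(\hat Y-Y)^2\mid\text{pilot}\}\le B(m)+C\rho^{a_0}H^{1+\delta/2}\lambda_m^2.$$

This also holds when $|U'|\le m$, since the error is then zero.

The exponent $a_0$ does not depend on $\nu$. Set $t=2a_0/\delta$ and choose $\nu>2td^2$. Lemma 1 gives

$$E\rho^{a_0}\le\Big(\sum_hE\rho_h^t\Big)^{\delta/2}\le CH^{\delta/2}.$$

Hence $\mathrm{AV}\le B(m)+C_1H^{1+\delta}\lambda_m^2$, with $C_1=C_1(p,d,K,\delta)$.

Take $m=n+\lceil C_1H^{1+\delta}\rceil$. By (3), $B(m)+(m-n)\lambda_m^2\le B(n)$, so $\mathrm{AV}\le B(n)$. The pilot adds at most $H(Jd+p)$ units. ∎

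### B.8 Proof of the upper bound in Theorem 2

Treat each stratum as a separate problem with $H=1$ and an independent seed. Set $\lambda=\sqrt{c_h}$, and replace $\Pi_m(s)_i$ by $\min(1,s_i/\lambda)$ everywhere. Drop the census rule for $|U'|\le m$ and the exception in the probes. Lemma 3(a) and the ratio bounds now hold term by term, so B.4 remains valid.

In wave 4, observe every remaining unit with $u_i\le\hat\pi_i$. Use (9) with $\kappa_i=1$ and $w_i=\mathbf 1\{u_i\le\hat\pi_i\}/\hat\pi_i$.

As in B.5, the error is a sum of centered, uncorrelated terms for every fixed $y$. The estimator is design-unbiased, and its design variance is the expectation of the observable, nonnegative quantity

$$\sum w_i(1/\hat\pi_i-1)(y_i-\hat\mu_i)^2.$$

The stratum's excess risk, divided by $c_h$, is at most the expected number of pilot and wasted units plus

$$E\sum\{s_i^2/\hat\pi_i+\hat\pi_i-\phi(s_i)+e_i^2s_i^2(1/\hat\pi_i-1)\}.$$

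If $\hat\pi_i=1$, the summand is $(1-\pi_i)^2\le\pi_ie_i^2$. Otherwise $\hat\pi_i=\hat\sigma_i/\lambda$, and the summand is at most $2e_i^2s_i^2/\hat\pi_i\lesssim\pi_i\tau_i$.

By (12), (14), and Lemma 4, the conditional excess risk is at most $Cc_h\rho_h^{a_0}$ plus the cost of the pilot. Choose $\nu>2a_0d^2$, apply Lemma 1, and sum over strata. ∎

## Appendix C: Lower bounds

### C.1 Proof of the lower bound in Theorem 2

The event that stratum $h$ is never sampled does not depend on $\alpha_h$, and neither does $\hat Y$ on that event. If the event has positive probability at some parameter value, then $\mathrm{AV}\to\infty$ as $\alpha_h\to\infty$, while the benchmark is unchanged. Otherwise every stratum is sampled, at a cost of at least $\sum_hc_h$, while the benchmark tends to zero as all $v_h\to0$. ∎

The same argument with $n=1$ shows that Theorem 1 needs at least $H-1$ extra units.

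### C.2 Proof of Theorem 3

We may assume $k\le n$. Put $L=4n$. Let the frame have $n$ *large* units with $X_i=L^4$ and $nL^3$ other units with $X_i=1$. Write $\theta=L^{2b-3}$, so that large units have standard deviation $\theta L^3$. We use only $\theta\in[1/n,2]$, for which $b\in[1,2]$.

The threshold is $\lambda_n=L^3(1+\theta)$, and the optimal design takes $n_\theta=n\theta/(1+\theta)$ large units on average. Let $M$ and $M'$ count the large and other units that the strategy observes.

*Step 1: the strategy must track $n_\theta$.* All $\sigma_i$ are below $\lambda_n$. By (3) and (10),

$$E\Big\{\hat Y-\alpha\sum_UX_i-\lambda_n\sum_S\frac{y_i-\alpha X_i}{\sigma_i}\Big\}^2\le k\lambda_n^2.$$

For each fixed $\theta$, average over $\alpha\sim N(0,1)$, and write $P_\theta,E_\theta$ for the resulting law. The posterior variance of $\alpha$ is

$$(1+M'+ML^2/\theta^2)^{-1}\ge\frac{\theta^2}{L^2(M+1)}.$$

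Given the data, the expression in braces is affine in $\alpha$. Its slope is $\lambda_n(L/\theta)(M-n_\theta+r)$, where

$$r=\frac\theta L\Big(M'-\frac n{1+\theta}\Big)\in[-1,1].$$

Its conditional mean square is at least the squared slope times the posterior variance. Consequently,

$$E_\theta\frac{(M-n_\theta)^2}{M+1}\le\bar k:=2k+2.\tag{20}$$

Let $M_j$ count large units in the first $j$ waves, with $M_0=0$. At $\theta=1/n$, the fraction in (20) is at least $M-3$. The law of $M_1$ is free of the parameters, so $EM_1\le\bar k+3\le3\bar k$.

*Step 2: earlier waves must be large.* Suppose there are $w$ waves. Put $\omega=200\sqrt{\bar k/n}$ and $m_1=1/(8\omega^2)$. If $m_1<4$, then $\bar k$ exceeds a constant multiple of $n$ and we are done. Assume $m_1\ge4$, so that $\omega<1$.

Since $M\le n$, (20) gives $E_\theta(M-n_\theta)^2\le2n\bar k$. Also, $n_{1+\omega}-n_1\ge n\omega/6$. By Chebyshev's inequality, $M$ falls on the wrong side of the midpoint of $n_1$ and $n_{1+\omega}$ with probability less than $0.01$ under either parameter.

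Consider the event that $M_{w-1}\le m_1$ and $M$ is at most this midpoint. It is determined by the seed, $\alpha$, the responses of units with $X_i=1$, and the first $\lfloor m_1\rfloor$ large responses. Each large response contributes Kullback–Leibler divergence at most $\omega^2$ between $P_1$ and $P_{1+\omega}$. By Pinsker's inequality, the event's two probabilities differ by at most $1/4$. Hence

$$P_1(M_{w-1}>m_1)\ge0.7.$$

This is impossible for $w=1$. For $w=2$, it gives $3\bar k\ge0.7m_1$, so $\bar k\ge c\sqrt n$.

*Step 3: with three waves, the second can be too large.* Let $Z$ be the sum of $(y_i-\alpha X_i)^2/L^6$ over large units in wave 1. Then $E_1Z\le3\bar k$, so

$$F=\{Z\le15\bar k,\ M_2>m_1\}$$

has $P_1(F)\ge1/2$. This event is determined by the seed, $\alpha$, and wave 1.

Put $\theta_0=m_1/(4n)$. It lies in $[1/n,1]$ and is a constant multiple of $1/\bar k$. The wave-1 likelihood ratio of $\theta_0$ to $1$ is at least $\exp\{-Z/(2\theta_0^2)\}$. Therefore

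$$P_{\theta_0}(F)\ge\tfrac12\exp(-8\bar k/\theta_0^2).$$

On $F$ we have $M>m_1\ge4n_{\theta_0}$, so the fraction in (20) is at least $m_1/4$. Thus

$$\bar k\ge\frac{m_1}8\exp(-8\bar k/\theta_0^2).$$

It follows that $n\le C\bar k^2\exp(C\bar k^3)$ for an absolute constant $C$. Hence $k\ge c(\log n)^{1/3}$ for all large $n$. ∎
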